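\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{\normalfont \scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\IMSE}{IMSE}

\begin{document}

\title[On the convergence of kernel-based max-linear models]{On the mean square convergence of kernel-based max-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A max-stable random field on $[0,1]^k$ can be reconstructed from finitely many of its values by a generalized max-linear model with kernel weights. Falk and Zott showed that the pointwise and the integrated mean squared error tend to zero as the grid becomes dense and the bandwidth shrinks. We give a short proof of their theorem. Since the reconstruction has the same margins as the field, a one-sided bound on its sample paths and Fatou's lemma are enough. No relation between the bandwidth and the mesh of the grid is needed.
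\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\citet{falhz15} extend the max-linear model of \citet{wansto11} to dependent components and use it to reconstruct a max-stable process on $[0,1]$ from finitely many observations. \citet{falzo17} treat random fields on $[0,1]^k$ by taking the weights from a kernel. Their main result, Theorem 3.4, states that the \emph{mean squared error} (MSE) and the \emph{integrated mean squared error} (IMSE) of this reconstruction converge to zero. Max-linear predictors whose weights are found by optimization have recently been studied by \citet{makspsu26}.

The only proof of this theorem that we know of is the original one. It writes the MSE as an integral involving a bivariate $D$-norm and bounds this expression by the $L^1$-distance of two generators \citep[Lemmas 2.3, 2.4, 2.6 and Proposition 2.5]{falzo17}. It then shows that the weight of the nearest grid point tends to one, which takes an asymptotic analysis of the normalizing constant (Lemmas 3.2 and 3.3 there). Finally, three error terms are estimated over the Voronoi cells of the grid.

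We need none of these steps, because we compare the sample paths directly, and from one side only. All weights are at most one and the weights of distant grid points are small, so in the limit the reconstruction is at least as large in absolute value as the field. The two have the same second moment, and this forces convergence in mean square. The last step is a one-sided form of the classical argument that convergence of norms turns pointwise convergence into convergence in mean, see \citet{riesz28}, \citet{scheffe47} and, for the use of Fatou's lemma, \citet{novinger72}.

We work in the setting of \citet{falzo17}. Put $S:=[0,1]^k$. A \emph{standard max-stable process} (SMSP) is a max-stable process $\bm\eta=(\eta_t)_{t\in S}$ with continuous nonpositive sample paths and margins $P(\eta_t\le x)=e^x$, $x\le0$. In particular, $E(\eta_t^2)=2$. By \citet{ginhv90}, see also \citet[Corollary 9.4.5]{dehaf06} and \citet{aulfaho13}, every SMSP has a \emph{generator}. This is a process $(Z_t)_{t\in S}$ with continuous nonnegative paths, $E(Z_t)=1$ for all $t$, and $m:=E(\sup_{t\in S}Z_t)<\infty$, such that
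\begin{equation}\label{eq:df}
P(\bm\eta\le f)=\exp\left(-\norm f_D\right),\qquad \norm f_D:=E\Big(\sup_{t\in S}\abs{f(t)}Z_t\Big),
\end{equation}
for every bounded $f:S\to(-\infty,0]$ with at most finitely many discontinuities.

The proof uses two special cases of \eqref{eq:df}. If $f$ vanishes outside the distinct points $s_1,\dots,s_d$, we get for $\bm x=(x_1,\dots,x_d)\le\bm0$
\begin{equation}\label{eq:fidis}
P(\eta_{s_1}\le x_1,\dots,\eta_{s_d}\le x_d)=\exp\big(-\norm{\bm x}_{D_{s_1,\dots,s_d}}\big),
\end{equation}
where $\norm{\bm x}_{D_{s_1,\dots,s_d}}:=E(\max_i\abs{x_i}Z_{s_i})$, $\bm x\in\R^d$, is the \emph{$D$-norm} of $(\eta_{s_1},\dots,\eta_{s_d})$. If $f$ is the constant $-x$, we get $P(\min_{s\in S}\abs{\eta_s}\ge x)=e^{-mx}$ for $x>0$. Letting $x\downarrow0$ gives the known fact that
\begin{equation}\label{eq:positive}
\mu:=\min_{s\in S}\abs{\eta_s}>0\qquad\text{almost surely.}
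\end{equation}

\section{Generalized max-linear models with kernel weights}

\subsection*{The model}

Fix an SMSP $\bm\eta$, any norm $\norm\cdot$ on $\R^k$, and a \emph{kernel}, that is, a continuous and strictly decreasing function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ and
\begin{equation}\label{eq:kernel}
\lim_{x\to\infty}\frac{K(ax)}{K(bx)}=0,\qquad 0\le b<a.
\end{equation}
Being strictly decreasing and nonnegative, $K$ has no zeros. We say that distinct points $s_1,\dots,s_d\in S$ form a \emph{grid of mesh at most $\eps$} if every $t\in S$ lies within distance $\eps$ of one of them. For such a grid and a bandwidth $h>0$, the \emph{kernel-based discretized version} of $\bm\eta$ is
\[
\hat\eta_t:=\max_{i=1,\dots,d}\frac{\eta_{s_i}}{g_i(t)},\qquad t\in S,
\]
with the positive and continuous weights
\[
g_i(t):=\frac{K(\norm{t-s_i}/h)}{\norm{\big(K(\norm{t-s_1}/h),\dots,K(\norm{t-s_d}/h)\big)}_{D_{s_1,\dots,s_d}}}.
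\]
Its errors are
\[
\MSE(\hat\eta_t):=E\left((\eta_t-\hat\eta_t)^2\right),\qquad
\IMSE(\hat{\bm\eta}):=\int_S\MSE(\hat\eta_t)\,dt.
\]
The integrand is measurable, since both processes have continuous paths.

Two properties can be read off from the definition. They appear in \citet[Remark 2.2]{falhz15} and in the proof of \citet[Lemma 3.1]{falzo17}, respectively, and we include the verification.

\begin{lemma}\label{lem:model}
For every $t\in S$,
\begin{enumerate}[(i)]
\item $\hat\eta_t$ has the same distribution as $\eta_t$;
\item $g_i(t)\le\min\big(1,\,K(\norm{t-s_i}/h)/K(\eps/h)\big)$ for $i=1,\dots,d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vector $(g_1(t),\dots,g_d(t))$ has $D$-norm one, so \eqref{eq:fidis} gives
\[
P(\hat\eta_t\le x)=P\big(\eta_{s_i}\le xg_i(t),\ 1\le i\le d\big)=e^x,\qquad x\le0.
\]

(ii) As $E(Z_{s_j})=1$, the $D$-norm of a vector is at least as large as each of its components. Hence the denominator of $g_i(t)$ is at least $\max_jK(\norm{t-s_j}/h)$. This maximum is at least the numerator, and it is at least $K(\eps/h)$.
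\end{proof}

\subsection*{Convergence of the errors}

For $n\in\N$, let $\hat{\bm\eta}_n=(\hat\eta_{t,n})_{t\in S}$ be the kernel-based discretized version of $\bm\eta$ with bandwidth $h_n$ and a grid $s_{1,n},\dots,s_{d(n),n}$ of mesh at most $\eps_n$. Write $g_{i,n}$ for its weights. The following is Theorem 3.4 of \citet{falzo17}, without their additional assumption $\eps_n/h_n\to\infty$.

\begin{theorem}\label{the:main}
If $\eps_n\to0$ and $h_n\to0$, then
\[
\MSE(\hat\eta_{t,n})\to_{n\to\infty}0\quad\text{for every }t\in S,
\qquad\text{and}\qquad
\IMSE(\hat{\bm\eta}_n)\to_{n\to\infty}0.
\]
\end{theorem}

\begin{proof}
Fix $t\in S$. Both $\eta_t$ and $\hat\eta_{t,n}$ are nonpositive and, by Lemma \ref{lem:model} (i), have second moment $2$. Therefore
\begin{equation}\label{eq:mse}
0\le\MSE(\hat\eta_{t,n})=4-2E\left(\abs{\eta_t}\abs{\hat\eta_{t,n}}\right)\le4.
\end{equation}

Let $r>0$, and let $n$ be so large that $\eps_n\le r/2$. By Lemma \ref{lem:model} (ii), all weights $g_{i,n}(t)$ are at most $1$, and those with $\norm{t-s_{i,n}}>r$ are at most
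\[
\delta_n:=\frac{K(r/h_n)}{K(r/(2h_n))}.
\]
Consequently,
\begin{equation}\label{eq:onesided}
\abs{\hat\eta_{t,n}}=\min_{i}\frac{\abs{\eta_{s_{i,n}}}}{g_{i,n}(t)}
\ge\min\left(\min_{s\in S:\,\norm{t-s}\le r}\abs{\eta_s},\ \frac{\mu}{\delta_n}\right).
\end{equation}
We have $\delta_n\to0$ by \eqref{eq:kernel}, so $\mu/\delta_n\to\infty$ on the event $\{\mu>0\}$. This event does not depend on $r$ and has probability one by \eqref{eq:positive}. Let first $n\to\infty$ and then $r\downarrow0$ in \eqref{eq:onesided}. Since $\bm\eta$ has continuous paths,
\[
\liminf_{n\to\infty}\abs{\hat\eta_{t,n}}\ge\abs{\eta_t}\qquad\text{almost surely.}
\]
Fatou's lemma now yields
\[
\liminf_{n\to\infty}E\left(\abs{\eta_t}\abs{\hat\eta_{t,n}}\right)\ge E\left(\eta_t^2\right)=2,
\]
and so $\MSE(\hat\eta_{t,n})\to0$ by \eqref{eq:mse}. As the MSE never exceeds $4$, bounded convergence gives $\IMSE(\hat{\bm\eta}_n)\to0$.
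\end{proof}

\begin{rem}\upshape
Inequality \eqref{eq:onesided} has two precursors. For $k=1$ and weights carried by the two neighbors of $t$, a bound of this kind is part of \citet[Lemma 3.3]{falhz15}, where it is paired with a bound from the other side to prove pathwise convergence. The distinction between near and distant grid points is made in \citet[Lemma 3.3]{falzo17}, where it serves to estimate the normalizing constant.

The assumption $\eps_n/h_n\to\infty$ can also be removed from the original statement afterwards, by replacing $\eps_n$ with the larger mesh bound $\max(\eps_n,\sqrt{h_n})$. The contribution of this note is thus the proof rather than the weaker hypothesis.
\end{rem}

\begin{rem}\upshape
The estimates in the original proof also give an error bound that is uniform in $t$, although this is not part of the theorem. The one-sided comparison provides such a bound as well. In the setting of Lemma \ref{lem:model}, fix $t$ and put
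\[
f(s):=\min\left(1,\frac{K(\norm{t-s}/h)}{K(\eps/h)}\right),\qquad
L:=\min_{s\in S}\frac{\abs{\eta_s}}{f(s)}.
\]
From $f(t)=1$ and $g_i(t)\le f(s_i)$ we get $\abs{\eta_t}\ge L$ and $\abs{\hat\eta_t}\ge L$. By \eqref{eq:df}, $P(L\ge x)=\exp(-x\norm f_D)$ for $x\ge0$, and $\norm f_D\ge E(Z_t)=1$. Hence \eqref{eq:mse} gives
\[
\MSE(\hat\eta_t)\le4-2E\left(L^2\right)=4-4\norm f_D^{-2}\le8\left(\norm f_D-1\right).
\]
For any $r>0$, use $f(s)\le1$ if $\norm{t-s}\le r$, and $f(s)\le K(r/h)/K(\eps/h)$ otherwise, in the definition of $\norm f_D$. The result is
\[
\sup_{t\in S}\MSE(\hat\eta_t)\le8E\Big(\sup_{\norm{u-v}\le r}\abs{Z_u-Z_v}\Big)+8m\,\frac{K(r/h)}{K(\eps/h)}.
\]
\end{rem}

\end{document}
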